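# The Memory Needed for Near-Optimal Regret under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a measurement-feedback controller needs to approach the optimal infinite-horizon regret against the non-causal $\mathcal H_2$ controller. For a linear time-invariant (LTI) plant with $n$ states, the known explicit solution has $6n$ states. We show that the threshold for a bounded loss is $3n$, up to an additive constant. For every $n\ge 11$ there are stable plants on which all controllers with fewer than $3n-30$ states lose an arbitrarily large factor. This includes nonlinear and time-varying controllers with continuous state updates. Conversely, under standard stabilizability and detectability assumptions, $3n$ states lose a factor of at most $14n$. For fixed numbers of actuators (at least 7) and sensors (at least 6), the worst-case factor lost by LTI controllers with $3n+k$ states is of exact order $1+n/(k+1)$.

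## I. Introduction

Regret-optimal control judges a causal controller by how much more it pays than a non-causal reference on the same disturbance. With full information, Sabag, Goel, Lale and Hassibi [3] reduced the design to a Nehari problem. Their controller adds an $n$-state filter to the LQR gain, where $n$ is the order of the plant.

With noisy measurements, two references have been studied. The first knows the disturbance itself, and leads to an $\mathcal H_\infty$ problem and a controller with $2n$ states [4], [5]. The second knows only the whole measurement record and minimizes the $\mathcal H_2$ cost. Goel and Hassibi [2] reduced regret against this reference to a Nehari problem. Hajar, Sabag and Hassibi [1] extended the reduction to arbitrary references and solved the $\mathcal H_2$ case in state space. Their Youla parameter has $6n$ states, whereas LQG and $\mathcal H_\infty$ controllers need only $n$. We ask how much of this memory can be removed if a multiple of the optimal regret is acceptable.

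Controller order has been studied for other criteria. Limebeer and Anderson [6] bounded the degree of $\mathcal H_\infty$-optimal controllers. Examples that need unbounded order are known in $\ell_1$ control [7] and decentralized $\mathcal H_\infty$ control [8], and delay lines give memory lower bounds in online prediction [9]. We know of no earlier bound on the regret lost by reducing the order in the setting of [1].

Partial observability makes the regret sensitive to first-order errors. Since the reference is not optimal for each individual disturbance, a deviation of size $\epsilon$ from it generally costs order $\epsilon$. Only deviations in special directions cost order $\epsilon^2$. A good controller must steer its unavoidable deviation into those directions, and doing so takes memory.

Our contributions are as follows.

1. For $n\ge11$, controllers with fewer than $3n-30$ states cannot guarantee any finite multiple of the optimal regret (Theorem 1). The bound covers nonlinear and time-varying controllers with continuous state updates.
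2. Under Assumption 1 below, $3n$ states suffice for a factor $14n$. With $3n+k$ states the factor is $O(1+n/(k+1))$, with a constant that depends only on the numbers of actuators and sensors (Theorem 2).
3. For LTI controllers this rate cannot be improved, already with 7 actuators and 6 sensors (Theorem 3).

Section II sets up the problem, and Sections III–V state the three results. Appendix A collects known tools, and Appendix B contains the proofs.

## II. Problem Definition and Preliminaries

### A. Notation

Signals are real sequences indexed by $t\in\mathbb Z$, and subscripts denote components. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm and for induced norms, and $^*$ for the adjoint. The forward shift is $z$.

A real rational matrix without poles on the unit circle acts as an operator on $\ell_2$. It is *causal* if its Fourier series contains only $z^{-t}$ with $t\ge0$, so causal operators are stable. It is *anticausal* if its adjoint is causal. The strictly anticausal part is $\{\cdot\}_-$. Degree means McMillan degree, and $c_1,c_2,\dots$ are positive absolute constants.

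### B. The control setting

The plant is
$$x(t+1)=Fx(t)+G_1w(t)+G_2u(t),\qquad s=Lx,\qquad y=Hx+v, \tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The cost is $J=\|s\|^2+\|u\|^2$.

**Assumption 1.** $(F,G_1)$ and $(F,G_2)$ are stabilizable, and $(F,H)$ and $(F,L)$ are detectable.

This is the assumption of [1] together with stabilizability of $(F,G_2)$, without which no controller stabilizes the plant. It always holds when $F$ is stable.

Let $P_{1j}=L(zI-F)^{-1}G_j$ and $P_{2j}=H(zI-F)^{-1}G_j$. An LTI controller $K$ has Youla parameter $Q=K(I-P_{22}K)^{-1}$, and its closed loop from $(w,v)$ to $(s,u)$ is
$$T_Q=\begin{pmatrix}P_{11}&0\\0&0\end{pmatrix}+\begin{pmatrix}P_{12}\\I\end{pmatrix}Q\begin{pmatrix}P_{21}&I\end{pmatrix}.$$
The reference is the non-causal $\mathcal H_2$ controller
$$Q_2=-(I+P_{12}^*P_{12})^{-1}P_{12}^*P_{11}P_{21}^*(I+P_{21}P_{21}^*)^{-1}. \tag{2}$$
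It uniquely minimizes the Frobenius norm of $T_Q$ at each point of the circle that is not an eigenvalue of $F$. Its cost is $J^\circ=\|T_{Q_2}(w,v)\|^2$.

### C. Regret with limited memory

The regret $\operatorname{Reg}(K)$ is the least $\Gamma\in[0,\infty]$ such that
$$J-J^\circ\le\Gamma\,(\|w\|^2+\|v\|^2)\qquad\text{for all }w,v\in\ell_2. \tag{3}$$
Let $\operatorname{Reg}_k$ be its infimum over internally stabilizing LTI controllers with at most $k$ states. The optimal regret is $\operatorname{Reg}_\star=\inf_k\operatorname{Reg}_k$.

**Problem 1 (The Memory Problem).** Determine
$$\rho_{m,p}(n,k)=\sup\frac{\operatorname{Reg}_k}{\operatorname{Reg}_\star},$$
where the supremum is over plants of dimensions $n,m,p$ that satisfy Assumption 1 and have $\operatorname{Reg}_\star>0$.

Our first bound applies to a larger class. A *continuous controller with $k$ states* has the form
$$\zeta(t+1)=f_t(\zeta(t),y(t)),\qquad u(t)=\tilde f_t(\zeta(t),y(t)),\qquad\zeta(t)\in\mathbb R^k,$$
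where each $f_t$ is continuous, and $f_t$ and $\tilde f_t$ vanish at the origin. For these controllers we require (3) only for disturbances that vanish in the remote past, with the loop initially at rest. By density, this convention does not change the regret of a stabilizing LTI controller.

## III. Main Result I: Fewer than $3n-30$ States

### A. A family of plants

Fix integers $\ell,h\ge1$ and $\epsilon\in(0,1]$. Let $\Theta$ be a strictly causal scalar function of degree $\ell$ with $|\Theta|=1$ on the circle. Let $\Xi$ be a strictly causal $3\times1$ matrix whose entries can be written over the denominator of $\Theta$. The plant has five disturbances and seven actuators:
$$\begin{aligned}
\xi&=z^{-1}(w_1+w_3)+z^{-h}u_2,\\
s_1&=z^{-1}w_1+z^{-h}u_1, & s_4&=z^{-1}(\Theta\xi+u_5),\\
s_2&=z^{-1}(z^{-1}w_2+z^{-h}u_2+u_3), & s_5&=z^{-1}(\Theta\xi+w_4+u_6),\\
s_3&=z^{-1}(z^{-1}w_3+u_4), & s_6&=z^{-1}(\Theta\xi+w_5+2u_7),\\
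y'&=\epsilon z^{-1}(w_1,w_2,w_3)+v', & y''&=\epsilon^2\,\Xi\xi+v''.
\end{aligned}\tag{4}$$
The measurement is $y=(y',y'')$.

We use 3 states to delay $w_1,w_2,w_3$, $2h$ states to delay $u_1,u_2$, and 5 states for $s_2,\dots,s_6$. Both $\Theta\xi$ and $\Xi\xi$ are read from one companion-form realization with $\ell$ states. Thus (4) is a stable plant of the form (1) with
$$n=\ell+2h+8.$$

The changes of variable
$$\bar w=(z^{-1}w_1,z^{-1}w_2,z^{-1}w_3,\Theta^*w_4,\Theta^*w_5),\qquad \bar u=(z^{-h}u_1,z^{-h}u_2,u_3,u_4,\Theta^*u_5,\Theta^*u_6,\Theta^*u_7)$$
are unitary. A bar on any control signal or Youla parameter denotes the second change. The cost becomes memoryless: $J=\|S_w\bar w+S_u\bar u\|^2+\|\bar u\|^2$, where $\xi=\bar w_1+\bar w_3+\bar u_2$ and
$$S_w\bar w+S_u\bar u=(\bar w_1+\bar u_1,\ \bar w_2+\bar u_2+\bar u_3,\ \bar w_3+\bar u_4,\ \xi+\bar u_5,\ \xi+\bar w_4+\bar u_6,\ \xi+\bar w_5+2\bar u_7).$$

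Put $N=S_w^*S_u$ and $g=(1,0,1)^{\mathsf T}$. Let $\Omega$ consist of the first three columns of $-(I+S_u^*S_u)^{-1}N^*$. Then (2) reads
$$\bar Q_2=\Omega\,\bar P^*(I+\bar P\bar P^*)^{-1},\qquad \bar P=\begin{pmatrix}\epsilon I_3\\ \epsilon^2\,\Xi g^{\mathsf T}\end{pmatrix}. \tag{5}$$

### B. First-order and second-order deviations

The first lemma is a form of the completion of squares in [1], [2].

**Lemma 1.** *Let $F$ be stable and $\|P_{21}\|\le1$, and put $\mathcal N=P_{11}^*P_{12}$. Let $K$ be a stabilizing LTI controller with parameter $Q$. Write $y^0=P_{21}w+v$ and $e=u-Q_2y^0$.*

*(a) If $\operatorname{Reg}(K)\le\Gamma$ with $0<\Gamma<\infty$, then $\|e\|\le\sqrt\Gamma\,\|y^0\|$ and $\|\mathcal Ne\|\le\sqrt2\,\Gamma\|y^0\|$.*

*(b) $\operatorname{Reg}(K)\le2(1+\|P_{12}\|^2)\|Q-Q_2\|^2+\sqrt2\,\|\mathcal N(Q-Q_2)\|$.*

For the plant (4) we have $\|\mathcal Ne\|=\|N\bar e\|$. For $e\in\mathbb R^7$, call $e_E=(e_1,e_2)$ the *early* components and $e_L=(e_5,e_6,e_7)$ the *late* ones. Define
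$$\Psi e=\Psi_Ee_E+\Psi_Le_L=(e_1+e_2+e_5,\ e_2+e_6,\ e_2+2e_7).$$

**Lemma 2.**

*(a) $(Ne)_2=e_2+e_3$ and $|\Psi e|\le3|Ne|$.*

*(b) There is a $7\times3$ matrix $\Phi$ whose first two rows are zero and which satisfies $N\Phi=N\Omega$.*

*(c) $\Lambda=\Psi\Omega$ is invertible.*

*(d) $(\Omega\omega)_1=-\omega_1/2$ for all $\omega\in\mathbb R^3$, and $(N\Omega g)_2=-4/9$.*

These properties explain the construction. The reference moves the early actuators before the measurement arrives, which a causal controller cannot do. By (b), the other actuators can cancel the first-order effect of this omission. By (a) and (c), the late actuators then need all three components of $y'$. When $\Theta$ is a delay, the controller must therefore carry three numbers through the interval in which the plant carries only $\xi$.

### C. The lower bound

**Theorem 1.** *In (4), take $\Theta=z^{-\ell}$ and omit the sensors $y''$. Put $\kappa=\lceil\ell/h\rceil$. Then $\epsilon^2/16\le\operatorname{Reg}_\star\le c_1\epsilon^2$, and every continuous controller $K$ with fewer than $3\ell$ states satisfies*
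$$\operatorname{Reg}(K)\ge c_2\,\epsilon^{-2/(\kappa+1)}\operatorname{Reg}_\star .$$

With $h=1$ we have $3\ell=3n-30$, and the factor tends to infinity as $\epsilon\to0$ for each fixed $n\ge11$. The plant has a nilpotent state matrix, and all its entries lie in $\{0,1,2,\epsilon\}$. In particular, no design with $n$ states has a bounded regret ratio once $n\ge16$, and no design with $2n$ states has one once $n\ge31$.

With $\ell=\kappa h$, the theorem covers all orders below $\frac{3\kappa}{\kappa+2}(n-8)$, and the loss is a power of $1/\epsilon$ that does not depend on $n$.

The proof uses the Borsuk–Ulam theorem, as in the theory of continuous widths [10]. Some regularity of $f_t$ is necessary, because a discontinuous map can store many real numbers in one.

## IV. Main Result II: Controllers with $3n+k$ States

We now consider any plant that satisfies Assumption 1. The controller consists of a Kalman filter with $n$ states, a filter with at most $2n$ states that tracks the deviation from the reference, and a correction with $k$ states.

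### A. A normal form

**Lemma 3.** *There are anticausal matrices*
$$\begin{pmatrix}\mathcal B&\mathcal C\end{pmatrix}=\begin{pmatrix}D_1&D_2\end{pmatrix}+C(z^{-1}I-A)^{-1}\begin{pmatrix}B_1&B_2\end{pmatrix},$$
*with $A$ stable and of size at most $2n$, for which the following holds. The stabilizing LTI controllers are parametrized by causal rational matrices $Y$. The controller $K_Y$ has an internally stabilizing realization with $n+\deg Y$ states. With $E=Y+\mathcal B$,*
$$\operatorname{Reg}(K_Y)=\sup_{(a,b)\ne0}\frac{\|Eb\|^2+2\langle Eb,\mathcal Ca\rangle}{\|a\|^2+\|b\|^2}. \tag{6}$$

### B. Decomposition

The two terms in (6) can be tracked by the same states, apart from one anticausal remainder.

**Lemma 4.** *For $\gamma>0$ there are causal $m\times m$ matrices $U$ and $M$ with*
$$U^*U=I,\qquad M^*M=I+\gamma^{-2}\mathcal C\mathcal C^*,$$
*such that $Z=\{M\mathcal B\}_-$ has degree at most $2n$ and the map*
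$$(\eta,b)\mapsto\big(U(\eta+\mathcal Bb),\ M(\eta+\mathcal Bb)-Zb\big)$$
*is causal of degree at most $2n$.*

The remainder $Z$ is handled by an approximate Nehari solution of low order. For an anticausal $Z=\sum_{t\ge0}Z_tz^t$, the *Hankel norm* is the norm of the matrix $[Z_{i+j-1}]_{i,j\ge1}$.

**Lemma 5.** *Let $Z$ be a strictly anticausal $m\times p$ matrix with degree at most $2n$ and Hankel norm at most $\gamma$.*

*(a) $\|Z\|\le4n\gamma$.*

*(b) For each $k\ge0$ there is a causal $X$ of degree at most $k$ with*
$$\|Z-X\|\le\Big(1+c_3(mp)^{3/2}\frac n{k+1}\Big)\gamma .$$

Part (a) is classical [12], [17]. Part (b) follows from a theorem of Pekarskii [11].

### C. The upper bound

**Theorem 2.** *Under Assumption 1, $\operatorname{Reg}_{3n}\le14n\operatorname{Reg}_\star$, and for every $k\ge0$,*
$$\operatorname{Reg}_{3n+k}\le\Big(6+c_4(mp)^{3/2}\frac n{k+1}\Big)\operatorname{Reg}_\star .$$

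Using $X$ directly as an approximate Nehari solution would only bound the regret by the square of the factor in Lemma 5. The proof avoids the square by redesigning the feedback on the shared states of Lemma 4.

## V. Main Result III: The Rate Is Tight

To match Theorem 2, we choose $\Xi$ in (4) so that $\Xi^*$ is close to a causal function but far from every function of low degree. The latter property must survive filtering of the three inputs by any short filter.

**Lemma 6.** *For integers $\nu,\tau\ge1$ there is a strictly causal $3\times1$ matrix $\Xi$, with a stable common denominator of degree $4\nu\tau$, that has the following properties.*

*(a) $\|\Xi^*-\Xi^{\mathsf T}\|\le10$.*

*(b) Let $V\ne0$ be a $3\times1$ polynomial and $\psi$ a scalar polynomial in $z^{-1}$, both of degree at most $d$, where $8d<\nu$. If $|\psi-\Xi^*V|\le\delta|V|$ on the unit circle, then $\delta\ge(\tau-4)/4$.*

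The building block is a sum of poles at geometrically spaced scales, a standard extremal example in model reduction [13, Ch. 7].

**Theorem 3.** *For all $n\ge11$ and $k\ge0$ there is a stable plant with $n$ states, $m=7$ and $p=6$ such that $\operatorname{Reg}_\star>0$ and*
$$\operatorname{Reg}_{3n+k}\ge c_5\Big(1+\frac n{k+1}\Big)\operatorname{Reg}_\star .$$

Appending zero columns to $G_1$ or $G_2$, or zero rows to $H$, does not change any $\operatorname{Reg}_k$. Indeed, setting the added noise to zero and discarding the added controls cannot increase the regret. The three theorems therefore give the following answer to Problem 1.

**Corollary 1.** *Let $m\ge7$, $p\ge6$ and $n\ge11$. Then $\rho_{m,p}(n,k)=\infty$ for $k<3n-30$, and for every $k\ge0$,*
$$c_5\Big(1+\frac n{k+1}\Big)\le\rho_{m,p}(n,3n+k)\le6+c_4(mp)^{3/2}\frac n{k+1}.$$

Thus, for fixed $m,p$ and $\delta>0$, a budget of $(3+\delta)n$ states loses only a constant factor, whatever the value of $n$. We have not determined the exact threshold between $3n-30$ and $3n$, the best dependence on $m$ and $p$, or the threshold for single-input single-output plants.

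## References

[1] J. Hajar, O. Sabag and B. Hassibi, "Regret-optimal control under partial observability," arXiv:2311.06433, 2023.

[2] G. Goel and B. Hassibi, "Regret-optimal measurement-feedback control," arXiv:2011.12785, 2020.

[3] O. Sabag, G. Goel, S. Lale and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[4] G. Goel and B. Hassibi, "Measurement-feedback control with optimal data-dependent regret," arXiv:2209.06425, 2022.

[5] J. Liu and P. Seiler, "Robust regret optimal control," arXiv:2307.14297, 2023.

[6] D. J. N. Limebeer and B. D. O. Anderson, "An interpolation theory approach to $H^\infty$ controller degree bounds," *Linear Algebra Appl.* 98, 347–386, 1988.

[7] D. G. Meyer and S. P. Boyd, "A note on the order of $\ell_1$-optimal compensators," *Proc. 25th IEEE CDC*, 1986.

[8] J. Stoustrup and H. H. Niemann, "Near optimal decentralized $H_\infty$ control: bounded vs. unbounded controller orders," *Proc. ACC*, 768–772, 1997.

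[9] Y. Ran-Milo, A. Assos and E. Hazan, "A memory efficient unified algorithm for online learning of linear dynamical systems," arXiv:2607.02050, 2026.

[10] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.* 63, 469–478, 1989.

[11] A. A. Pekarskii, "Tchebycheff rational approximation in the disk, on the circle, and on a closed interval," *Math. USSR-Sb.* 61, 87–102, 1988.

[12] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control* 39, 1115–1193, 1984.

[13] K. Zhou, J. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[14] T. Kailath, A. Sayed and B. Hassibi, *Linear Estimation*, Prentice Hall, 2000.

[15] P. Khargonekar, I. Petersen and M. Rotea, "$H_\infty$-optimal control with state-feedback," *IEEE Trans. Automat. Control* 33, 786–788, 1988.

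[16] V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[17] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.* 9, 1–6, 1987.

## Appendix A: Known Tools

**Fact 1 (spectral factorization [14, Ch. 8]).** If $W=D+C(zI-A)^{-1}B$ with $A$ stable, then $I+W^*W=M^*M$ for a square matrix of the form $M=D_M+C_M(zI-A)^{-1}B$.

**Fact 2 (Nehari's theorem [12], [3, Thm. 5]).** Let $Z$ be anticausal of degree at most $k$. Its Hankel matrix has rank at most $k$. Its Hankel norm is the minimum of $\|Z-X\|$ over causal $X$, and some minimizer has degree at most $k$.

**Fact 3 (Pekarskii [11]).** Let $f$ be analytic in the unit disk, with $f'$ in the Hardy space $H^1$. For each $k\ge1$ there is a rational function of degree at most $k$, without poles in the closed disk, whose uniform distance from $f$ is at most $c_6\|f'\|_{H^1}/k$.

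We also use the following identity, which is checked by clearing the two inverses. If $P-A^*PA=C^*C$, then
$$(z^{-1}I-A^*)^{-1}C^*C(zI-A)^{-1}=P+(z^{-1}I-A^*)^{-1}A^*P+PA(zI-A)^{-1}. \tag{7}$$

The last tool is the principle that static feedback suffices under full information; compare [15].

**Lemma 7.** *Consider a stable linear system with state $\chi$, inputs $(\eta,b)$ and output $o$. Suppose that $\eta=Y_0b$, for some causal rational $Y_0$, gives gain less than $\alpha$ from $b$ to $o$. Then some static law $\eta=F_1\chi+F_2b$ is stabilizing and gives gain at most $\alpha$.*

*Proof.* Let $\zeta$ be the state of a stable realization of $Y_0$, and mark next states by $^+$. The strict bounded real lemma [13, Ch. 21] gives $\delta>0$ and a positive definite quadratic form $\mathcal V$ with
$$\mathcal V(\chi^+,\zeta^+)-\mathcal V(\chi,\zeta)+|o|^2-\alpha^2|b|^2\le-\delta|\chi|^2$$
for all $\chi,\zeta,b$. Write $\mathcal V_0(\chi)=\min_\zeta\mathcal V(\chi,\zeta)=\mathcal V(\chi,S\chi)$, with $S$ linear. Let $\eta$ be the output of $Y_0$ at state $S\chi$ and input $b$. Since $\mathcal V_0(\chi^+)\le\mathcal V(\chi^+,\zeta^+)$, the positive definite form $\mathcal V_0$ satisfies the same inequality. This gives stability and the gain bound. ∎

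## Appendix B: Proofs

### Proof of Lemma 1

Put $\hat v=(I+P_{21}P_{21}^*)^{-1}y^0$, $\hat w=P_{21}^*\hat v$ and $a=w-\hat w$. Then $(w,v)=(\hat w,\hat v)+(a,-P_{21}a)$, and the two summands are orthogonal. The signals $y^0$ and $a$ can be chosen independently. Since $\|\hat w\|^2+\|\hat v\|^2=\langle y^0,\hat v\rangle$ and $\|P_{21}\|\le1$,
$$\tfrac12\|y^0\|^2+\|a\|^2\le\|w\|^2+\|v\|^2\le\|y^0\|^2+2\|a\|^2. \tag{8}$$
By (2), $(I+P_{12}^*P_{12})Q_2y^0=-\mathcal N^*\hat w$. Expanding the cost around $Q_2y^0$ therefore gives
$$J-J^\circ=\|e\|^2+\|P_{12}e\|^2+2\langle\mathcal Ne,a\rangle. \tag{9}$$

For (a), note that $e$ is determined by $y^0$, so we may choose $a=\mathcal Ne/(2\Gamma)$. Then (3), (8) and (9) give
$$\|e\|^2+\|\mathcal Ne\|^2/(2\Gamma)\le\Gamma\|y^0\|^2.$$

For (b), substitute $e=(Q-Q_2)y^0$ in (9). Then use the left inequality in (8) and $2\|y^0\|\|a\|\le\sqrt2\,(\frac12\|y^0\|^2+\|a\|^2)$. ∎

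### Proof of Lemma 2

Let $\sigma=S_ue=(e_1,\,e_2+e_3,\,e_4,\,e_2+e_5,\,e_2+e_6,\,e_2+2e_7)$. Then
$$Ne=(\sigma_1+\sigma_4+\sigma_5+\sigma_6,\ \sigma_2,\ \sigma_3+\sigma_4+\sigma_5+\sigma_6,\ \sigma_5,\ \sigma_6).$$
Hence $\Psi e=((Ne)_1-(Ne)_4-(Ne)_5,\,(Ne)_4,\,(Ne)_5)$, which proves (a).

The kernel of $N$ contains $(\alpha,\beta,-\beta,\alpha,-\alpha-\beta,-\beta,-\beta/2)$ for all $\alpha,\beta$. Subtracting such a vector from each column of $\Omega$ proves (b).

The vector $u=\Omega\omega$ minimizes $|S_w(\omega,0,0)+S_uu|^2+|u|^2$. Put $\theta=\omega_1+\omega_3$ and $\xi=\theta+u_2$. Minimizing over all components except $u_2$ gives
$$u_1=-\tfrac{\omega_1}2,\quad u_3=-\tfrac{\omega_2+u_2}2,\quad u_4=-\tfrac{\omega_3}2,\quad u_5=u_6=-\tfrac\xi2,\quad u_7=-\tfrac{2\xi}5.$$
It remains to minimize $u_2^2+\frac12(\omega_2+u_2)^2+\frac65(\theta+u_2)^2$, so $u_2=-(5\omega_2+12\theta)/27$. At $\omega=g$ this gives $u_2=-8/9$ and $u_3=4/9$, proving (d).

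Finally,
$$\Lambda\omega=\big(-\tfrac{\omega_1}2+u_2-\tfrac\xi2,\ \ u_2-\tfrac\xi2,\ \ u_2-\tfrac{4\xi}5\big).$$
If this vanishes, then $u_2=\xi=\omega_1=0$. It follows that $\theta=0$, and then $\omega_3=\omega_2=0$. This proves (c). ∎

### Proof of Theorem 1

Here $P_{22}=0$, so $y=y^0$. By (5), the reference is $\bar u^\circ(t)=\epsilon'\Omega y(t)$, where $\epsilon'=\epsilon/(1+\epsilon^2)\in[\epsilon/2,\epsilon]$.

*Step 1: the optimal regret.* The law $\bar u=\epsilon'\Phi y$ is causal, because it leaves the early actuators idle. It satisfies $N\bar e=0$, so Lemma 1(b) gives $\operatorname{Reg}_\star\le c_1\epsilon^2$.

Now let a continuous controller have regret at most $\Gamma\in(0,\infty)$. The proof of Lemma 1(a) uses only that $u$ is determined by $y^0$. On this plant, every operator in that proof is a constant matrix composed with shifts. For finitely supported $y$, the disturbance used there thus vanishes in the remote past. Consequently,
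$$\|\bar e\|\le\sqrt\Gamma\,\|y\|,\qquad\|\Psi\bar e\|\le3\sqrt2\,\Gamma\|y\|. \tag{10}$$

Apply this to the impulse $y(1)=(1,0,0)$. We have $\bar u_1(1)=u_1(1-h)=0$, while $\bar u_1^\circ(1)=-\epsilon'/2$. Therefore $R:=\Gamma/\epsilon^2\ge1/16$, whatever the number of states. In particular, $\operatorname{Reg}_\star\ge\epsilon^2/16$.

*Step 2: two records with the same state.* Suppose the controller has fewer than $3\ell$ states. The unit-norm records $y$ supported on $\{1,\dots,\ell\}$ form the unit sphere of $\mathbb R^{3\ell}$, and $\zeta(\ell+1)$ is a continuous function on it. By the Borsuk–Ulam theorem, some pair $y,-y$ leads to the same state.

Mark the two resulting trajectories by $\pm$. Their controls agree from time $\ell+1$ on. In particular, $\bar u_L(t)=u_L(t+\ell)$ is the same for both when $1\le t\le\ell$. Subtracting the identities $\Psi\bar u^\pm=\pm\epsilon'\Lambda y+\Psi\bar e^\pm$ gives
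$$2\epsilon'\Lambda y(t)=\Psi_E(\bar u_E^+-\bar u_E^-)(t)-\Psi(\bar e^+-\bar e^-)(t),\qquad1\le t\le\ell. \tag{11}$$

*Step 3: bounding the early controls.* Split $\{1,\dots,\ell\}$ into consecutive blocks $I_1,\dots,I_\kappa$ of length at most $h$. Let $r_j$ be the norm of $y$ on the first $j$ blocks, so that $r_0=0$ and $r_\kappa=1$.

For $t\in I_j$, the control $\bar u_E^\pm(t)=u_E^\pm(t-h)$ is applied before $I_j$ begins. It is therefore unchanged if $\pm y$ is truncated to the first $j-1$ blocks. For the truncated record, $\bar u^\circ$ vanishes on $I_j$. By (10), the norm of $\bar u_E^\pm$ on $I_j$ is at most $\sqrt\Gamma\,r_{j-1}$.

Take norms over $I_j$ in (11), and use (10) and the invertibility of $\Lambda$. This yields
$$r_j\le(1+c_7\sqrt R)\,r_{j-1}+c_7R\epsilon.$$
Since $R\ge1/16$, we can choose $c_8$ so that $\alpha=c_8\sqrt R$ satisfies $\alpha\ge2$, $\alpha\ge1+c_7\sqrt R$ and $\alpha^2\ge2c_7R$. Then
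$$1=r_\kappa\le\tfrac12\alpha^2\epsilon\,(1+\alpha+\dots+\alpha^{\kappa-1})\le\epsilon\,\alpha^{\kappa+1}.$$
Thus $R\ge c_8^{-2}\epsilon^{-2/(\kappa+1)}$. Together with $\operatorname{Reg}_\star\le c_1\epsilon^2$, this proves the theorem. ∎

### Proof of Lemma 3

Let $P_c,P_f\succeq0$ be the stabilizing solutions of the LQR and Kalman Riccati equations, which exist under Assumption 1. Put
$$R_c=I+G_2^*P_cG_2,\qquad K_c=R_c^{-1}G_2^*P_cF,\qquad F_c=F-G_2K_c,$$
$$R_f=I+HP_fH^*,\qquad K_f=FP_fH^*R_f^{-1},\qquad F_f=F-K_fH.$$
By the Youla parametrization [13, Ch. 12], the transfer matrices of stabilizing controllers are exactly those of
$$z\hat x=F\hat x+G_2u+K_f(y-H\hat x),\quad b=R_f^{-1/2}(y-H\hat x),\quad u=-K_c\hat x+R_c^{-1/2}\eta,\quad\eta=Yb,$$
with $Y$ causal and rational. A minimal realization of $Y$ gives an internally stabilizing controller with $n+\deg Y$ states.

*Estimation.* The error $\tilde x=x-\hat x$ satisfies
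$$z\tilde x=F_f\tilde x+G_1w-K_fv,\qquad b=R_f^{-1/2}(H\tilde x+v).$$
Moreover, $P_f=F_fP_fF_f^*+G_1G_1^*+K_fK_f^*$ and $F_fP_fH^*=K_f$.

Write $P_f=SS^*$ with $S$ of full column rank. The first identity shows that $\tilde x$ stays in the range of $S$, say $\tilde x=S\zeta$. The two identities and the definition of $R_f$ show that the matrix mapping $(\zeta(t),w(t),v(t))$ to $(\zeta(t+1),b(t))$ has orthonormal rows.

Complete this matrix to an orthogonal one, and call the added output $a(t)$. A stable system with an orthogonal realization matrix is unitary on $\ell_2$, so $(w,v)\mapsto(b,a)$ is unitary. The transposed matrix recovers $(\zeta(t),w(t),v(t))$ from $(\zeta(t+1),b(t),a(t))$. This is a stable backward recursion with at most $n$ states.

*Control.* Let $C_c=\binom{L}{-K_c}$ and $D_c=\binom0I$. Then
$$(s,u)=\mathcal G_1w+\mathcal G_2(\eta+R_c^{1/2}K_c\tilde x),$$
where $\mathcal G_1=C_c(zI-F_c)^{-1}G_1$ and $\mathcal G_2=(D_c+C_c(zI-F_c)^{-1}G_2)R_c^{-1/2}$. We have $P_c-F_c^*P_cF_c=C_c^*C_c$ and $D_c^*C_c+G_2^*P_cF_c=0$. By (7),
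$$\mathcal G_2^*\mathcal G_2=I,\qquad\mathcal G_2^*\mathcal G_1=R_c^{-1/2}G_2^*(I-zF_c^*)^{-1}P_cG_1.$$
Therefore
$$J=\|\eta+\varphi\|^2+\|(I-\mathcal G_2\mathcal G_2^*)\mathcal G_1w\|^2,\qquad\varphi=R_c^{1/2}K_cS\zeta+\mathcal G_2^*\mathcal G_1w. \tag{12}$$
The signal $\mathcal G_2^*\mathcal G_1w$ comes from a stable backward recursion with $n$ states. Cascading it with the previous recursion gives $\varphi=\mathcal Bb+\mathcal Ca$, with a realization of the stated form.

*The reference.* Fix $z$ on the circle that is not an eigenvalue of $F$. The maps $y^0\mapsto b$ and $\eta\mapsto u$ (for fixed $b$) have linear parts
$$R_f^{-1/2}(I-H(zI-F_f)^{-1}K_f)\qquad\text{and}\qquad(I-K_c(zI-F_c)^{-1}G_2)R_c^{-1/2},$$
both invertible. So $Q(z)$ is an invertible affine function of $Y(z)$.

By (12), the squared Frobenius norm of $T_Q(z)$ is that of $Y(z)+\mathcal B(z)$ plus a term independent of $Y$. Hence $Q_2$ corresponds to $Y=-\mathcal B$, and in particular $T_{Q_2}$ is bounded. We obtain $J-J^\circ=\|Eb+\mathcal Ca\|^2-\|\mathcal Ca\|^2$, which gives (6). ∎

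### Proof of Lemma 4

After removing unobservable states and changing basis, we may assume $A^*A+C^*C=I$. Choose $B_0,D_0$ so that $\begin{pmatrix}A&B_0\\C&D_0\end{pmatrix}$ is orthogonal, and put
$$U=D_0^*+B_0^*(zI-A^*)^{-1}C^*.$$
Then $U^*U=I$. Fact 1, applied to $\gamma^{-1}\mathcal C^*$, gives $M=D_M+C_M(zI-A^*)^{-1}C^*$.

Let $W=D_W+C_W(zI-A^*)^{-1}C^*$ be either $U$ or $M$. Identity (7), with $P=I$ and $z$ replaced by $z^{-1}$, gives
$$W(\eta+\mathcal Bb)=C_W\mu+D_W\eta+(D_WD_1+C_WB_1)b+(D_WC+C_WA)(z^{-1}I-A)^{-1}B_1b,$$
where
$$z\mu=A^*\mu+C^*\eta+(C^*D_1+A^*B_1)b.$$
The state $\mu$ has dimension at most $2n$ and does not depend on $W$. The last term in the expansion is the strictly anticausal part. For $W=M$ it is $Zb$. For $W=U$ it vanishes, because $D_0^*C+B_0^*A=0$. ∎

### Proof of Lemma 5

The Hankel matrix of $Z$ has nuclear norm at most $2n\gamma$. The nuclear norm dominates the sum of the norms of the diagonal blocks, which are $Z_1,Z_3,\dots$. Deleting the first block column gives the same bound for $Z_2,Z_4,\dots$. This proves (a), and also (b) for $k<2mp$, with $X=0$.

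Let $k\ge2mp$, and put $k'=\lfloor k/(2mp)\rfloor\ge(k+1)/(4mp)$. Consider an entry $f=\sum_{t\ge1}f_tz^t$ of $Z$. Its Hankel matrix also has nuclear norm at most $2n\gamma$, and
$$f'(z)=\sum_{i,j\ge1}f_{i+j-1}z^{i-1}z^{j-1}.$$
A singular value decomposition writes $f'$ as a sum of products of two unit vectors of $H^2$, weighted by the singular values. This gives the classical estimate $\|f'\|_{H^1}\le2n\gamma$; see [16].

Apply Fact 3 with degree $k'$ to each entry. Averaging each approximant $\tilde f(z)$ with $\overline{\tilde f(\bar z)}$ makes its coefficients real, at most doubles its degree, and does not increase the error. We obtain an anticausal $\tilde Z$ of degree at most $2mpk'\le k$ with
$$\|Z-\tilde Z\|\le\delta:=2c_6\sqrt{mp}\;n\gamma/k'.$$
The Hankel norm of $\tilde Z$ is at most $\gamma+\delta$. By Fact 2, some causal $X$ of degree at most $k$ satisfies $\|\tilde Z-X\|\le\gamma+\delta$. Then $\|Z-X\|\le\gamma+2\delta$, which proves (b). ∎

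### Proof of Theorem 2

Maximizing over $a$ in (6) shows that, for $\Gamma>0$, the inequality $\operatorname{Reg}(K_Y)\le\Gamma$ is equivalent to
$$\|Eb\|^2+\Gamma^{-1}\|\mathcal C^*Eb\|^2\le\Gamma\|b\|^2\qquad\text{for all }b.$$
Fix $\gamma^2>\operatorname{Reg}_\star$, and take $U,M,Z$ from Lemma 4. Some causal $Y_0$ satisfies this inequality with $\Gamma<\gamma^2$. For $E_0=Y_0+\mathcal B$ we then have $\|E_0\|\le\|ME_0\|<\gamma$. Since $ME_0-Z$ is causal, $Z$ has Hankel norm at most $\gamma$.

Let $X$ be causal of degree at most $k$, with $\|Z-X\|\le\beta\gamma$. By Lemma 4, the signals
$$o_1=U(\eta+\mathcal Bb),\qquad o_2=\frac{M(\eta+\mathcal Bb)-(Z-X)b}{1+\beta}$$
are the outputs of a stable system with at most $2n+k$ states. Under $\eta=Y_0b$, each has gain less than $\gamma$ from $b$.

Lemma 7 supplies a stabilizing static feedback with joint gain at most $\sqrt2\gamma$. This feedback defines a causal map $\eta=Yb$ of degree at most $2n+k$. For $E=Y+\mathcal B$,
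$$\|E\|\le\sqrt2\,\gamma,\qquad\|ME\|\le\big(\sqrt2(1+\beta)+\beta\big)\gamma .$$
The controller $K_Y$ has at most $3n+k$ states. By (6) and the bound $\|\mathcal C^*E\|\le\gamma\|ME\|$,
$$\operatorname{Reg}(K_Y)\le\|E\|^2+\|\mathcal C^*E\|\le(3.5+2.5\beta)\gamma^2 .$$
For the first claim, take $X=0$ and $\beta=4n$. For the second, take $X$ from Lemma 5(b). In both cases, let $\gamma^2$ decrease to $\operatorname{Reg}_\star$. ∎

### Proof of Lemma 6

Define
$$\phi(z)=\sum_{j=1}^{\tau}\frac{4^{-j}}{z-1+4^{-j}},\qquad\Xi(z)=\big(\phi(z^\nu),\ \phi(-z^\nu),\ \phi(-z^{2\nu})\big)^{\mathsf T}.$$
The product of the three denominators has degree $4\nu\tau$, and its roots lie in the open unit disk. We have $\phi(1)=\tau$. For $\pi/4\le|\vartheta|\le\pi$, the point $e^{i\vartheta}$ is at distance at least $1/\sqrt2$ from $[0,1]$, so $|\phi(e^{i\vartheta})|\le\sqrt2/3<1/2$.

(a) We have $|e^{i\vartheta}-1+4^{-j}|\ge\max(4^{-j},|\sin\vartheta|)$. The imaginary part of the $j$th term of $\phi$ is therefore at most $\min(4^j|\sin\vartheta|,\,4^{-j}/|\sin\vartheta|)$ in modulus. Summing two geometric series gives $|\operatorname{Im}\phi|\le8/3$. Hence $\|\Xi^*-\Xi^{\mathsf T}\|\le16\sqrt3/3<10$.

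(b) Consider the real trigonometric polynomials
$$\sigma_0=(\delta+1)^2|V|^2-|\psi|^2,\qquad\sigma_j=4|V_j|^2-|V|^2\quad(j=1,2,3).$$
Each is identically zero or has at most $2d$ zeros on the circle. Since $\nu>8d$, one of the $\nu$ disjoint arcs
$$\{e^{i(2\pi r+\vartheta)/\nu}:0\le\vartheta\le\pi\},\qquad r=0,\dots,\nu-1,$$
avoids all zeros of those that are not identically zero. All four have constant sign on this arc.

Because $\sigma_1+\sigma_2+\sigma_3=|V|^2\not\equiv0$, some $\sigma_j$ with $j\ge1$ is positive on the arc. Thus $V\ne0$ and $|V_j|>|V|/2$ there. At $\vartheta=\pi/4$ we have $|\Xi|<1$, so $\sigma_0>0$. Hence $|\psi|<(\delta+1)|V|$ on the whole arc.

At $\vartheta=0$, $\pi$ or $\pi/2$, for $j=1$, $2$ or $3$ respectively, $\Xi_j=\tau$ and the other two entries have modulus below $1/2$. At that point,
$$(\tau/2-1)|V|\le|\Xi^*V|\le|\psi|+\delta|V|\le(2\delta+1)|V|.$$
This gives $\delta\ge(\tau-4)/4$. ∎

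### Proof of Theorem 3

Set
$$h=1,\qquad\ell=n-10,\qquad d=k+32,\qquad\nu=8d+1,\qquad\tau=\lfloor(\ell-1)/(4\nu)\rfloor.$$
Then $1+n/(k+1)$ is at most an absolute constant times $\tau+1$. If $\tau<5$, the claim follows from $\operatorname{Reg}_{3n+k}\ge\operatorname{Reg}_\star$, using the plant of Theorem 1 with three idle sensors added. So assume $\tau\ge5$. It suffices to obtain a ratio of at least an absolute constant times $\tau-4$.

Take $\Xi$ from Lemma 6. Multiply its common denominator by a power of $z$ to obtain a polynomial $q$ of degree $\ell$ with $q(0)=0$. Then $\Theta=z^\ell q(z^{-1})/q(z)$ is strictly causal, has degree $\ell$, and has modulus one on the circle.

We study the plant (4) as $\epsilon\to0$, so $\|P_{21}\|\le1$ eventually. Error terms $O(\cdot)$ are in operator norm, with constants that may depend on everything except $\epsilon$. By (5),
$$\bar Q_2=\Omega\begin{pmatrix}\epsilon I&\epsilon^2g\,\Xi^*\end{pmatrix}+O(\epsilon^3). \tag{13}$$

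*Step 1: the optimal regret.* The choice $\bar Q=\Phi\begin{pmatrix}\epsilon I&\epsilon^2g\,\Xi^{\mathsf T}\end{pmatrix}$ defines a causal $Q$, and hence a stabilizing controller. It satisfies
$$\bar Q-\bar Q_2=\epsilon\begin{pmatrix}\Phi-\Omega&0\end{pmatrix}+O(\epsilon^2),\qquad N(\bar Q-\bar Q_2)=\epsilon^2N\Omega g\begin{pmatrix}0&\Xi^{\mathsf T}-\Xi^*\end{pmatrix}+O(\epsilon^3).$$
Lemmas 1(b) and 6(a) give $\limsup\epsilon^{-2}\operatorname{Reg}_\star\le c_9$.

For every causal $Q$, the first row of $\bar Q$ is strictly causal. The $(1,1)$ entry of $\bar Q-\bar Q_2$ therefore has constant Fourier coefficient $\epsilon/2+O(\epsilon^3)$, independent of $Q$. By Lemma 1(a), $\operatorname{Reg}_\star>0$ for small $\epsilon$.

It remains to prove
$$\liminf_{\epsilon\to0}\epsilon^{-2}\operatorname{Reg}_{3n+k}\ge\frac{\tau-4}{9\sqrt2}. \tag{14}$$
Let $R$ be any real number above the left side. Along a sequence $\epsilon\to0$ there are stabilizing LTI controllers $K$ with regret at most $R\epsilon^2$ and at most $3n+k=3\ell+d-2$ states.

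*Step 2: a limit system.* By Lemma 1(a),
$$\|Q-Q_2\|\le\sqrt R\,\epsilon,\qquad\|N(\bar Q-\bar Q_2)\|\le\sqrt2R\epsilon^2.$$
Thus $Q=O(\epsilon)$. Since $P_{22}=O(\epsilon^2)$, the controller $K=Q(I+P_{22}Q)^{-1}$ has a stable transfer matrix for small $\epsilon$, and $K-Q=O(\epsilon^4)$.

Let $\lambda$ be the second row of $N\Omega$. With subscripts on $K$ selecting rows, define
$$W_E^\epsilon=\frac{z^{-1}K_E}\epsilon,\qquad W_L^\epsilon=\frac{\Psi_LK_L}\epsilon,\qquad W_0^\epsilon=\frac{z^{-1}K_2+K_3-\epsilon\begin{pmatrix}\lambda&0\end{pmatrix}}{\epsilon^2}.$$
Together these form a causal matrix of degree at most $3\ell+d$, since only two delays have been added to $K$. It is bounded uniformly in $\epsilon$. Indeed, $K=O(\epsilon)$, and Lemma 2 and (13) give
$$\Psi_EW_E^\epsilon+\Theta^*W_L^\epsilon=\begin{pmatrix}\Lambda&0\end{pmatrix}+O(\epsilon),\qquad\big\|W_0^\epsilon+\tfrac49\begin{pmatrix}0&\Xi^*\end{pmatrix}\big\|\le\sqrt2R+O(\epsilon).$$

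Pass to a weak-$*$ convergent subsequence in $L^\infty$. The Fourier coefficients converge, so the limit $W=(W_E,W_L,W_0)$ is causal and has Hankel rank at most $3\ell+d$. By Kronecker's theorem, $W$ is rational of at most that degree. Being bounded, it has no poles on the circle. The block $W_E$ is strictly causal, and
$$W_L=\Theta\big(\begin{pmatrix}\Lambda&0\end{pmatrix}-\Psi_EW_E\big),\qquad\big\|W_0+\tfrac49\begin{pmatrix}0&\Xi^*\end{pmatrix}\big\|\le\sqrt2R. \tag{15}$$

*Step 3: all but $d$ states are occupied.* Take minimal realizations of $W$ and $\Theta I_3$, with states $\zeta$ and $\chi\in\mathbb R^{3\ell}$. Starting from rest, drive the first by $y=(y',y'')$ and the second by $\Lambda y'-\Psi_EW_Ey$. By (15), the output of the second is $W_Ly$.

Suppose $\zeta(t)=0$, and continue with zero input from time $t$. Then $W_Ey$ and $W_Ly$ vanish from time $t$ on, so the second system has zero input and zero output. By observability, $\chi(t)=0$. It follows that $\chi=\Pi\zeta$ for a fixed linear map $\Pi$.

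Since $\Lambda$ is invertible and $W_E$ is strictly causal, the input of the second system can be prescribed freely on any finite interval. By reachability, $\Pi$ is onto. Hence $\dim\ker\Pi\le d$.

*Step 4: a short input that avoids the occupied states.* Call a trajectory of $W$ on $t\ge0$ *null* if

- it starts from $\zeta(0)=0$,
- it has $y'=0$ and $W_Ey=0$, and
- the pair $(\zeta,y'')$ is finitely supported.

Nonzero null trajectories exist. The $2\times3$ block of $W_E$ acting on $y''$ has a nonzero kernel vector that is polynomial in $z^{-1}$. Multiplying it by $\det(I-z^{-1}A_W)$, where $A_W$ is the state matrix of $W$, makes the state finitely supported. Along any null trajectory $\chi=0$, so all its states lie in $\ker\Pi$.

Choose a nonzero null trajectory whose last nonzero time $t_0$ is minimal. Suppose $t_0>d$. Then there is a nontrivial relation $\sum_{j=1}^{t_0}\alpha_j\zeta(j)=0$, and
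$$t\mapsto\sum_j\alpha_j\big(\zeta(t+j),\,y''(t+j)\big),\qquad t\ge0,$$
is again null. If $j_0$ is the least index with $\alpha_{j_0}\ne0$, its last nonzero time is exactly $t_0-j_0$. This contradicts minimality, so $t_0\le d$.

The input of the chosen trajectory is therefore a nonzero polynomial $V$ in $z^{-1}$ of degree at most $d$. The function $\psi=-\frac94W_0\binom0V$ is also a polynomial of degree at most $d$. By (15),
$$|\psi-\Xi^*V|\le\tfrac94\sqrt2\,R\,|V|$$
on the circle. Lemma 6(b) gives $R\ge(\tau-4)/(9\sqrt2)$, which proves (14). Fixing a sufficiently small $\epsilon$ completes the proof. ∎
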